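# How Many Pairwise Comparisons Does Outlier Hypothesis Testing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low complexity tests of Diao, Wang and Zhou for outlier hypothesis testing see the $M$ observed sequences only through scores of pairs of empirical distributions. We study how far tests of this kind can be improved. We consider fixed-length tests on a finite alphabet and allow every scoring function that is invariant under relabeling of the symbols. Performance is the worst error exponent over nominal and anomalous distributions whose Bhattacharyya angle is at least a known $\theta$.

Suppose that the number $t\le M/2-1$ of outliers is known, $d\ge2$ is a fixed integer, and $M$ is large with $dM$ even. For $\theta\le\pi/4$, we prove that the optimal exponent with $dM/2$ non-adaptive comparisons is exactly
$$\min_{0\le\phi\le\theta}\big\{-2\log\cos(\theta-\phi)-2(d-1)\log\cos\phi\big\}.$$
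As $\theta\to0$, this is a fraction $1-1/d$ of the exponent for known distributions. The existing guarantee, which uses about $2M$ comparisons, is at most a fraction $1/3$ in this limit for every scoring function.

When only an upper bound $T<M/2$ on the number of outliers is known, we find the optimal non-adaptive exponent to first order as $\theta\to0$. In this case, adaptive tests have a sharp threshold. Fewer than $M-\lfloor M/(T+1)\rfloor$ comparisons give exponent zero, while two rounds with $o(M)$ further comparisons approach the worst-case exponent for known distributions.

## I. Introduction

In outlier hypothesis testing (OHT), most of $M$ sequences are drawn i.i.d. from a nominal distribution, and the others, called outliers, are drawn i.i.d. from an anomalous distribution. A test must find the outliers without knowing either distribution. Li, Nitinawarat and Veeravalli [2] showed that, for a known number of outliers, the best error exponent with known distributions is twice their Bhattacharyya distance. They also showed that a generalized likelihood test approaches this value as $M\to\infty$. Zhou, Wei and Hero [3] treated an unknown number of outliers, and Diao and Zhou [4] treated sequential tests. These tests examine every candidate set of outliers.

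Bu, Zou and Veeravalli [5] avoided this search by clustering. Diao, Wang and Zhou [1] then built four low complexity tests from one operation: evaluate a scoring function on the empirical distributions of two sequences. We call this operation a *comparison*. Their fixed-length tests make about $2M$ comparisons when the number of outliers is known and $\binom M2$ when it is unknown, and the scoring function is left to the designer.

The theorems of [1] are achievability results. They do not say what a better scoring function, a better choice of pairs or a better decision rule could gain, or how many comparisons a given exponent requires. We address these questions with converse bounds that hold for all these choices at once, and with tests that meet the bounds.

### A. Main Contributions

We consider label-invariant scoring functions and worst-case exponents over distributions separated by a known angle $\theta$. The non-adaptive results hold for each integer $d\ge2$ and all large $M$ with $dM$ even.

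We first let the number $t\le M/2-1$ of outliers be known. For $\theta\le\pi/4$, Theorem 1 gives the exact optimal exponent of $dM/2$ non-adaptive comparisons. It depends on neither $M$, $t$ nor the alphabet. The optimal test uses a weighted Jensen–Shannon score on a sparse regular graph and needs no exhaustive search. The converse holds even for tests that know both distributions. For larger $\theta$ and at least three symbols, we give bounds that differ by a doubling of $d-1$. Theorem 2 shows that adaptivity removes this tradeoff: two rounds with $M+O(1)$ comparisons achieve any exponent below the one for known distributions.

We next let the number of outliers be unknown and at most $T$. Theorem 3 bounds the three error exponents of non-adaptive tests, and its bound on their minimum is tight as $\theta\to0$. Theorem 4 locates the sharp threshold for adaptive tests at $(T/(T+1)+o(1))M$ comparisons.

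### B. Other Related Studies

Low complexity tests in the style of [1] have been developed for continuous observations [6] and sequence matching [7]. Geiger, Koch, Mihaljević and Toller [8] attain the known-distribution exponent by averaging all empirical distributions, when $M$ grows superlinearly but subexponentially in the sample size and the number of outliers is $o(M)$. Averaging is not a pairwise operation, so their test lies outside our model, as does the re-estimation step of [5]. Our lower bounds count comparisons and are not bounds on running time. Kumar, Pote and Scarlett [9] count samples for a related clustering problem. We know of no earlier converse relating the number of comparisons to the error exponent in OHT.

Several of our tools are borrowed. The weighted score is Gutman's statistic [10]. Recovering vertex labels from noisy edge measurements is studied, for example, in [11]. There the noise is independent across edges, whereas here one atypical sequence disturbs all of its edges. Counting components of a query graph is standard for noiseless equality queries [12], [13]. Scoring against a pivot sequence comes from [1], [5], and our choice of pivot follows the robust selection rule in [14].

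### Notation

Logarithms are natural and $[M]=\{1,\dots,M\}$. The alphabet $\mathcal X$ is finite with $|\mathcal X|\ge2$, and $\mathcal P(\mathcal X)$ is its set of distributions. We write $D$ for the KL divergence and $\hat T_i$ for the type (empirical distribution) of the $i$-th sequence. For a permutation $\sigma$ of $\mathcal X$, $\sigma P$ is the relabeled distribution. In a graph, $\mathcal N(i)$ is the set of neighbors of $i$, and each edge $\{i,j\}$ gives two *arcs*, $(i,j)$ and $(j,i)$.

## II. Problem Formulation and Existing Results

We observe $M$ independent sequences of length $n$. Under hypothesis $\mathrm H_{\mathcal B}$, the $i$-th sequence is i.i.d. from $P_i$, where $P_i=P_{\rm A}$ for $i\in\mathcal B$ and $P_i=P_{\rm N}$ otherwise. The *exponent* of a probability $p_n$ is $\liminf_{n\to\infty}-\frac1n\log p_n$, with $M$ fixed.

The Bhattacharyya angle
$$\angle(P,Q):=\arccos\sum_{x\in\mathcal X}\sqrt{P(x)Q(x)}\in[0,\pi/2]$$
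is the angle between the unit vectors $\sqrt P$ and $\sqrt Q$, so it is a metric. Let
$$g(\phi):=-2\log\cos\phi,\qquad g(\pi/2):=\infty .$$
Then $g(\angle(P,Q))$ is twice the Bhattacharyya distance. We fix $\theta\in(0,\pi/2]$ and call $(P_{\rm N},P_{\rm A})$ *$\theta$-separated* if $\angle(P_{\rm N},P_{\rm A})\ge\theta$. Tests may depend on $\theta$. Similarly, three of the four tests in [1] need a threshold below the true separation.

### A. Case of Known Number of Outliers

Here $\mathcal B$ belongs to the family $\mathcal S(t)$ of $t$-element subsets of $[M]$, where $1\le t\le M/2-1$. Any output other than $\mathcal B$ is a misclassification. We write $E_{\rm mis}(\Phi)$ for the infimum of the misclassification exponent of a test $\Phi$ over $\mathcal B$ and over $\theta$-separated pairs.

### B. Case of Unknown Number of Outliers

Here $1\le T<M/2$. Either $\mathcal B\in\mathcal S:=\bigcup_{t=1}^T\mathcal S(t)$, or $\mathcal B=\emptyset$, which is the null hypothesis. There are three errors:

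- a *false alarm* is a nonempty output under the null hypothesis;
- a *false reject* is an empty output when $\mathcal B\ne\emptyset$;
- a *misclassification* is a wrong nonempty output when $\mathcal B\neq\emptyset$.

Their worst-case exponents $E_{\rm fa}$, $E_{\rm fr}$ and $E_{\rm mis}$ are defined as above, and $E_{\min}$ is the smallest of the three.

### C. Pairwise Tests

As in [1], a *scoring function* is a map $f:\mathcal P(\mathcal X)^2\to[0,\infty]$ that vanishes exactly when its arguments are equal. It is *label-invariant* if $f(\sigma P,\sigma Q)=f(P,Q)$ for every permutation $\sigma$. The KL, Jensen–Shannon and Rényi divergences and the angle $\angle$ are examples.

**Definition 1.** A *comparison* of $i$ and $j$ reveals the exact value of $f(\hat T_i,\hat T_j)$ for every label-invariant scoring function $f$. A *pairwise test with $q$ comparisons* may be randomized, makes at most $q$ comparisons on every input, and has no other access to the data. It is *non-adaptive* if it chooses all pairs before seeing any answer.

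The decision rule is unrestricted. Some condition such as invariance is needed, because an arbitrary $f$ could encode both of its arguments whenever they differ.

### D. Existing Results

For a known number of outliers, every test has $E_{\rm mis}\le g(\theta)$, even if it sees all the data and knows both distributions [2]. For an unknown number, every test has $E_{\min}\le g(\theta)/2$. Indeed, this is the Chernoff information [16] between two mirror-image Bernoulli distributions at angle $\theta$, and it limits the test of $\mathrm H_\emptyset$ against $\mathrm H_{\{1\}}$.

For a scoring function $f$, define
$$\eta(P,P'):=\inf_{f(Q_1,Q_2)\le f(Q_3,Q_2)}D(Q_1\|P)+D(Q_2\|P')+D(Q_3\|P').$$
The misclassification exponent guaranteed by [1, Theorem 1] is $\min\{\eta(P_{\rm A},P_{\rm N}),\eta(P_{\rm N},P_{\rm A})\}$. For an unknown number of outliers, the guarantee of [1, Theorem 3] is the minimum of these two terms and two others.

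## III. Main Results for the Case of Known Number of Outliers

### A. Preliminaries

For $m>0$, define
$$f_m(P,Q):=\min_{V\in\mathcal P(\mathcal X)}D(P\|V)+mD(Q\|V),\qquad F_m(\theta):=\min_{0\le\phi\le\theta}g(\theta-\phi)+m\,g(\phi).$$
The first is the generalized Jensen–Shannon divergence. Its minimum is attained at $V=(P+mQ)/(1+m)$, and it is a continuous, label-invariant scoring function.

The minimizer in $F_m$ is the unique $\phi\in(0,\theta)$ with $\tan(\theta-\phi)=m\tan\phi$. Elementary calculus shows that $F_m(\theta)$ increases strictly to $g(\theta)$ as $m\to\infty$, that $F_{1/m}=F_m/m$, and that
$$F_m(\theta)\sim\frac m{m+1}\,\theta^2\quad(\theta\to0),\qquad \log(m+1)\le F_m(\pi/2)\le1+\log(m+1).\tag{1}$$

Under the true hypothesis, let
$$c_i:=D(\hat T_i\|P_i),\qquad J:=\sum_{i=1}^Mc_i .$$
By the method of types, an error that can occur only when $J\ge E$ has exponent at least $E$. The next lemma, proved in Appendix A, bounds each score in terms of the costs $c_i$ of its two sequences.

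**Lemma 1.** Let $P,P',Q,Q'$ be distributions and put $s=D(Q\|P)+mD(Q'\|P')$. If $P=P'$, then $f_m(Q,Q')\le s$. If $\angle(P,P')\ge\theta$, then $f_m(Q,Q')\ge F_m(\theta)-s$.

### B. Non-Adaptive Test

#### 1) Test Design and Asymptotic Intuition

Call a graph on $[M]$ *$d$-good* if it is $d$-regular, has no cycle of length three or four, and remains connected after the removal of any $d-1$ or fewer vertices. Cycles with $M\ge5$ are $2$-good, and the Petersen graph is $3$-good.

For fixed $d\ge3$ and even $dM$, a uniformly random $d$-regular graph is $d$-connected and has diameter $O(\log M)$ with probability tending to one. It has no cycle of length three or four with probability tending to a positive limit [15]. Hence $d$-good graphs exist for all large $M$ with $dM$ even.

Given such a graph and a weight $m$, we compare the two ends of every edge. For each arc $(i,j)$, set
$$y_{ij}:=\min\big\{1,\ f_m(\hat T_i,\hat T_j)/F_m(\theta)\big\}.\tag{2}$$
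For $\mathcal C\subseteq[M]$, the *cut vector* $\chi^{\mathcal C}$ has $\chi^{\mathcal C}_{ij}=1$ if exactly one of $i,j$ lies in $\mathcal C$, and $\chi^{\mathcal C}_{ij}=0$ otherwise. On vectors $e$ indexed by arcs, define a norm by the linear program
$$\|e\|_m:=\min\Big\{\sum_{i=1}^Mr_i:\ r\ge0,\ \ r_i+mr_j\ge|e_{ij}|\text{ for every arc }(i,j)\Big\}.\tag{3}$$

> **Algorithm 1 (non-adaptive test).**
> 1. Take a $d$-good graph and compute $y$ with $m=d-1$.
> 2. Output a set $\mathcal C\in\mathcal S(t)$ with $\|y-\chi^{\mathcal C}\|_{d-1}<1$. If there is none, output any member of $\mathcal S(t)$.

The norm places the blame for a wrong score on the sequences involved, which is where large deviations occur. By Lemma 1, $r_i=c_i/F_m(\theta)$ is feasible in (3) for $e=y-\chi^{\mathcal B}$. Thus, under $\mathrm H_{\mathcal B}$ and any $\theta$-separated pair,
$$\|y-\chi^{\mathcal B}\|_m\le J/F_m(\theta).\tag{4}$$
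It remains to know that different cut vectors are far apart, which is proved in Appendix B.

**Lemma 2.** On a $d$-good graph with $d\ge2$:

(a) if $2\le|\mathcal D|\le M-2$, then $\|\chi^{\mathcal D}\|_{d-1}\ge2$;

(b) if $1\le|\mathcal D|\le M-1$, then $\|\chi^{\mathcal D}\|_{d-1}\ge\|\chi^{\mathcal D}\|_d\ge1$.

#### 2) Theoretical Results and Discussions

Let $E^*(q)$ be the supremum of $E_{\rm mis}(\Phi)$ over non-adaptive pairwise tests with $q$ comparisons.

**Theorem 1.** Let $d\ge2$, suppose that a $d$-good graph on $[M]$ exists, and let $1\le t\le M/2-1$. Algorithm 1 has $E_{\rm mis}\ge F_{d-1}(\theta)$ for every $\theta\in(0,\pi/2]$. If $\theta\le\pi/4$, then
$$E^*(dM/2)=F_{d-1}(\theta).$$
If $\theta>\pi/4$ and $|\mathcal X|\ge3$, then $F_{d-1}(\theta)\le E^*(dM/2)\le F_{2d-2}(\theta)$. Both upper bounds also hold for tests that know $P_{\rm N}$ and $P_{\rm A}$.

The proof is given in Appendix C. The converse finds two sequences with at most $2d-2$ neighbors between them. It moves these neighbors to a type that is unchanged when two symbols are swapped, and makes the two sequences mirror images of each other. No label-invariant score can then tell which of the two is the outlier.

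We make several remarks. Firstly, Theorem 1 measures how far the guarantee of [1] can be improved. Appendix C shows that for $\theta\le\pi/4$ and every scoring function, invariant or not,
$$\inf_{\angle(P_{\rm N},P_{\rm A})\ge\theta}\eta(P_{\rm A},P_{\rm N})\le F_{1/2}(\theta).\tag{5}$$
Thus a cycle already beats that guarantee in the worst case, with about half as many comparisons. The table lists worst-case exponents as fractions of $g(\theta)$. Its first row concerns the bound proved in [1], which may be below the true exponent of that test.

| Result | Comparisons | $\theta\to0$ | $\theta=\pi/4$ |
|---|---|---|---|
| [1, Theorem 1], any scoring function | about $2M$ | $\le1/3$ | $\le0.31$ |
| Theorem 1, $d=2$ | $M$ | $1/2$ | $0.46$ |
| Theorem 1, $d=3$ | $3M/2$ | $2/3$ | $0.61$ |
| Theorem 1, $d=4$ | $2M$ | $3/4$ | $0.70$ |
| Theorem 1, $d=10$ | $5M$ | $9/10$ | $0.87$ |

Secondly, large exponents are expensive. Let $|\mathcal X|\ge3$ and $\theta=\pi/2$, so that the two distributions have disjoint supports. By (1),
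$$\log d\le E^*(dM/2)\le1+\log(2d-1).$$
The number of non-adaptive comparisons per sequence must therefore grow exponentially in the target exponent.

Thirdly, Algorithm 1 needs no exhaustive search. Appendix D reduces step 2 to at most $W^{d^2}$ linear programs of the form (3), where $W=\max\{2\,\mathrm{diam}+1,5d^3\}$ and $\mathrm{diam}$ is the diameter of the graph. For fixed $d$, this number is polynomial in $M$ whatever the value of $t$. It is polylogarithmic on the random graphs above.

Fourthly, when outliers are few, knowledge of $\theta$ can be dropped at little or no cost. The following is proved in Appendix E.

**Proposition 1.** Fix a $d$-good graph. Let $m=d-1$ if $t=1$. If $t\ge2$, assume $d>2t$ and let $m=d-2t$. There is a non-adaptive test on this graph that does not use $\theta$ and has misclassification exponent at least $F_m(\angle(P_{\rm N},P_{\rm A}))$ for every $P_{\rm N}\ne P_{\rm A}$. For fixed $d$, it takes $O(M)$ operations once the scores are known.

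Finally, the converse establishes a benefit of sequentiality over every fixed-length test on the same graph when $\theta\le\pi/4$. Fix $\epsilon\in(0,1)$ and recompute $y$ at each sample size $k\ge n-1$. Stop and output $\mathcal C\in\mathcal S(t)$ as soon as $\|y-\chi^{\mathcal C}\|_{d-1}\le\epsilon$. By (4), for $\theta$-separated pairs, the test continues beyond time $k$ with probability at most $(k+1)^{M|\mathcal X|}e^{-k\epsilon F_{d-1}(\theta)}$. Its expected stopping time is therefore at most $n$ for large $n$. By (4) and Lemma 2(a), an error requires $J\ge(2-\epsilon)F_{d-1}(\theta)$ at some $k\ge n-1$. Summing over $k$ gives an exponent of at least $2-\epsilon$ times the fixed-length optimum.

### C. Adaptive Test

#### 1) Test Design and Asymptotic Intuition

The converse above exploits references whose types are atypical. An adaptive test can check a reference before using it. The following test has parameters $m,u\in\mathbb N$. In this section we put $T=t$, and throughout we put $b:=\lfloor M/(T+1)\rfloor$.

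> **Algorithm 2 (two-round test).**
> 1. *Round one: pivot.* Compare all pairs in $[4u]$. Choose $p\in[4u]$ to minimize the $u$-th smallest of the angles $\angle(\hat T_p,\hat T_j)$, $j\in[4u]$.
> 2. *Round one: screening.* If $b\le(T+u)(2T+1)$, set $\mathcal U=[M]$. Otherwise, split $[M]$ into $b$ blocks with sizes between $T+1$ and $2T+1$. Compare the first member of each block with the other members, and call the largest resulting angle the *width* of the block. Let $\mathcal U$ be the union of the $T+u$ widest blocks.
> 3. *Round two.* Obtain $s_i=f_m(\hat T_i,\hat T_p)$ for all $i\in\mathcal U$.
> 4. If the $(t+1)$-th and $(t+2)$-th largest scores sum to less than $F_m(\theta)$, output the indices of the $t$ largest scores. Otherwise, output those of the $t$ smallest.

When $J$ is bounded, only boundedly many types are far from their generating distributions. A type with many close neighbors is then close to $P_{\rm N}$ or $P_{\rm A}$. Either serves as a reference, and step 4 determines which one was found.

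#### 2) Theoretical Results and Discussions

For a constant $K$, let
$$q_K(T):=M-b+\min\{b,KT^2\}+K\ \le\ M+K.$$

**Theorem 2.** Let $\theta\in(0,\pi/2]$ and $1\le t\le M/2-1$.

(a) For each $E\in(0,g(\theta))$, there are $m,u,K$, depending only on $E$, $\theta$ and $|\mathcal X|$, with the following property. For $M\ge K$, Algorithm 2 makes at most $q_K(t)$ comparisons and has $E_{\rm mis}\ge E$.

(b) Let $a\ge1$ be an integer with $\operatorname{lcm}(1,\dots,a)\le t$. Every pairwise test with fewer than $\frac a{a+1}M-(a+1)t$ comparisons has $E_{\rm mis}=0$.

The proof is given in Appendix F. The test in [1, Algorithm 1] also has two rounds. Part (a) shows that, given $\theta$, about half of its comparisons suffice to approach $g(\theta)$. For $t\in\{1,2\}$, the two parts show that every exponent in $(0,g(\theta))$ costs exactly $\frac t{t+1}M+O(1)$ comparisons. For fixed $t\ge3$, we do not determine the leading constant, but both bounds on it tend to one as $t$ grows.

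## IV. Main Results for the Case of Unknown Number of Outliers

### A. Non-Adaptive Test

#### 1) Test Design and Asymptotic Intuition

Two hypotheses may now differ in a single sequence, so we use Lemma 2(b) and the weight $m=d$.

> **Algorithm 3 (non-adaptive test with threshold $\lambda$).**
> 1. Take a $d$-good graph and compute $y$ with $m=d$.
> 2. If $\|y\|_d\le\lambda/F_d(\theta)$, output $\emptyset$.
> 3. Otherwise, output a set $\mathcal C\in\mathcal S$ with $\|y-\chi^{\mathcal C}\|_d<1/2$. If there is none, output any member of $\mathcal S$.

The search in Appendix D also implements step 3.

#### 2) Theoretical Results and Discussions

**Theorem 3.** Let $d\ge2$, suppose that a $d$-good graph on $[M]$ exists, and let $1\le T<M/2$.

(a) For $\theta\in(0,\pi/2]$ and $0<\lambda<F_d(\theta)$, Algorithm 3 makes $dM/2$ comparisons and satisfies
$$E_{\rm fa}\ge\lambda,\qquad E_{\rm fr}\ge F_d(\theta)-\lambda,\qquad E_{\rm mis}\ge F_d(\theta)/2 .$$

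(b) For $\theta\le\pi/4$, there is $\lambda^*=\lambda^*(d,\theta)\in(0,F_d(\theta))$ such that every non-adaptive pairwise test with fewer than $(d+1)M/2$ comparisons has $E_{\rm fa}\le\lambda^*$ or $E_{\rm fr}\le F_d(\theta)-\lambda^*$. Moreover, $\lambda^*/F_d(\theta)\to1/2$ as $\theta\to0$.

Consequently, for $dM/2\le q<(d+1)M/2$, the optimal $E_{\min}$ with $q$ non-adaptive comparisons is $(1+o(1))\frac d{2(d+1)}\theta^2$ as $\theta\to0$.

The proof is given in Appendix G. By (5), for $\theta\le\pi/4$, the misclassification guarantee of [1, Theorem 3] is at most $F_{1/2}(\theta)=F_2(\theta)/2$ in the worst case. A cycle achieves this value with $M$ comparisons instead of $\binom M2$, and every $d\ge3$ exceeds it.

Theorems 1 and 3 also give the penalty of not knowing the number of outliers as a ratio of optimal exponents. With $dM/2$ non-adaptive comparisons, this ratio tends to $2(1-d^{-2})$ as $\theta\to0$.

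### B. Adaptive Test

#### 1) Test Design and Asymptotic Intuition

We run steps 1–3 of Algorithm 2 with the given $T$. We then split $\mathcal U$ according to whether $s_i>F_m(\theta)/2$ and output the smaller part, which may be empty. If this part has more than $T$ elements, the output is arbitrary. With a reliable pivot, the two parts are the nominal sequences and the outliers.

#### 2) Theoretical Results and Discussions

**Theorem 4.** Let $\theta\in(0,\pi/2]$ and $1\le T<M/2$.

(a) Let $E\in(0,g(\theta))$ and take $m,u,K$ as in Theorem 2. For $M\ge K$, the above test makes at most $q_K(T)$ comparisons and has $E_{\min}\ge E/2$.

(b) Every pairwise test with fewer than $M-\lfloor M/(T+1)\rfloor$ comparisons has $E_{\min}=0$.

The proof is given in Appendix F. The two budgets differ by $O(M^{2/3})$ uniformly in $T$, and by $O(1)$ if $T$ is fixed or proportional to $M$. Across this window, the best exponent rises from zero to any prescribed value below the unrestricted bound $g(\theta)/2$.

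## V. Conclusion

We studied the worst-case error exponents that label-invariant pairwise scores can deliver in OHT. For a known number of outliers and $\theta\le\pi/4$, non-adaptive tests obey an exact tradeoff between comparisons and exponent. For an unknown number, adaptive tests have a sharp threshold.

Three questions remain open: the exact non-adaptive exponent for $\theta>\pi/4$, the adaptive threshold for known $t\ge3$, and whether $F_{d-1}$ can be attained without knowing $\theta$ when $t\ge2$.

## Appendix

### A. Basic Estimates and Proof of Lemma 1

There are at most $(n+1)^{M|\mathcal X|}$ tuples of types, and each has probability between $(n+1)^{-M|\mathcal X|}e^{-nJ}$ and $e^{-nJ}$ [16, Ch. 11]. Hence $\Pr\{J\ge E\}\le(n+1)^{M|\mathcal X|}e^{-nE}$, which is the bound used for achievability.

The converses use the following observation. Here an *error* means a hypothesis together with a kind of wrong decision.

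**Converse principle.** Fix $(P_{\rm N},P_{\rm A})$ and assign a number $J_e$ to each error $e$. Suppose that for every even $n$ and every value of its random seed, the test commits some error $e$ on a tuple of types with $J\le J_e+o(1)$, uniformly in the seed. Then some error $e$ has exponent at most $J_e$.

Indeed, there are finitely many errors. So for infinitely many $n$, the same error arises in this way for a set of seeds whose probability is bounded away from zero. The lower bound on the probability of a tuple then applies, and a subsequence suffices because exponents are lower limits.

We also use the identity [2, Lemma 2]
$$\min_Q\ D(Q\|P)+D(Q\|V)=g(\angle(P,V)).\tag{6}$$
If $\angle(P,V)<\pi/2$, the sum equals $2D(Q\|Q^*)+g(\angle(P,V))$ with $Q^*\propto\sqrt{PV}$, so $Q^*$ is the minimizer. Otherwise both sides are infinite. Taking $V=Q$ gives $D(Q\|P)\ge g(\angle(Q,P))$.

*Proof of Lemma 1.* For the first claim, take $V=P$ in the definition of $f_m$. For the second, let $V$ attain $f_m(Q,Q')$. Applying (6) twice gives
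$$f_m(Q,Q')+s\ge g(\angle(P,V))+m\,g(\angle(P',V)).$$
Put $\phi=\min\{\theta,\angle(P',V)\}$. The triangle inequality gives $\angle(P,V)\ge\theta-\phi$. Since $g$ is increasing, the right side is at least $g(\theta-\phi)+mg(\phi)\ge F_m(\theta)$. ∎

### B. Proof of Lemma 2

(a) Put $m=d-1$. Let $r\ge0$ satisfy $r_i+mr_j\ge1$ on every arc that crosses the cut. We must show $\sum_ir_i\ge2$. Replacing $\mathcal D$ by its complement if needed, assume $|\mathcal D|\le M/2$.

*Case $|\mathcal D|\ge d$.* No set of fewer than $d$ vertices covers all cut edges, since removing it would leave vertices on both sides and disconnect the graph. By König's theorem, the cut contains $d$ disjoint edges. Adding the two constraints of such an edge gives $r_i+r_j\ge2/d$. Summing over the $d$ edges proves the claim.

*Case $2\le|\mathcal D|\le d-1$.* It suffices to find $2m$ distinct vertices $j\notin\mathcal D$, each assigned to a neighbor $a(j)\in\mathcal D$, with no vertex of $\mathcal D$ used more than $m$ times. Summing $r_{a(j)}+mr_j\ge1$ then gives $m\sum_ir_i\ge2m$.

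Let $|\mathcal D|=2$. Adjacent vertices have no common neighbor, and nonadjacent vertices have at most one. In both cases the two vertices have disjoint sets of $m$ neighbors outside $\mathcal D$, as required.

Let $|\mathcal D|\ge3$, and take three vertices of $\mathcal D$. The closed neighborhoods of two of them share two vertices if they are adjacent and at most one otherwise. The three are not all mutually adjacent, so the union of their closed neighborhoods has at least $3(d+1)-5$ vertices. At least $3d-2-(d-1)=2m+1$ of these lie outside $\mathcal D$. Assign each to a neighbor among the three, so that each of the three is used at most $m+1$ times. If two are used $m+1$ times, keep $m$ assignments from each. Otherwise, deleting at most one assignment leaves at least $2m$, with no vertex used more than $m$ times.

(b) A feasible vector for weight $d-1$ is feasible for weight $d$. A feasible vector for weight $d$, multiplied by $d/(d-1)$, is feasible for weight $d-1$. Thus
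$$\|e\|_d\le\|e\|_{d-1}\le\tfrac d{d-1}\|e\|_d .\tag{7}$$
For $2\le|\mathcal D|\le M-2$, part (a) gives $\|\chi^{\mathcal D}\|_d\ge2(d-1)/d\ge1$. If $\mathcal D$ or its complement is $\{i\}$, averaging $r_i+dr_j\ge1$ over $j\in\mathcal N(i)$ gives $r_i+\sum_{j\in\mathcal N(i)}r_j\ge1$. ∎

### C. Proof of Theorem 1 and of (5)

#### 1) Achievability

Suppose $J<F_{d-1}(\theta)$. By (4), $\|y-\chi^{\mathcal B}\|_{d-1}<1$. Any other $\mathcal C\in\mathcal S(t)$ has $2\le|\mathcal B\triangle\mathcal C|\le2t\le M-2$. Since $|\chi^{\mathcal B}-\chi^{\mathcal C}|=\chi^{\mathcal B\triangle\mathcal C}$ entrywise, Lemma 2(a) and the triangle inequality give $\|y-\chi^{\mathcal C}\|_{d-1}>1$. Hence Algorithm 1 outputs $\mathcal B$.

#### 2) Two vertices with few neighbors

A $d$-good graph has at least $d^2+1$ vertices. Hence $M\ge d+2$ and $M\ge4d-3$.

Consider any graph on $[M]$ with at most $dM/2$ edges. We claim that there are $i\ne j$ such that
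$$\mathcal V:=(\mathcal N(i)\cup\mathcal N(j))\setminus\{i,j\}\quad\text{has at most }2d-2\text{ elements.}\tag{8}$$
Let $\delta_1\le\delta_2$ be the two smallest degrees. Since $(M-1)\delta_2\le dM$ and $M\ge d+2$, we have $\delta_2\le d$. If $\delta_1+\delta_2\le2d-2$, take the corresponding vertices.

Otherwise $\delta_2=d$ and $\delta_1\ge d-1\ge1$. Let $i$ have degree $\delta_1$ and let $j$ be a neighbor of $i$. The other $M-2$ vertices have degree at least $d$, so the degrees of $i$ and $j$ sum to at most $2d$. As $i$ and $j$ are adjacent, (8) follows.

#### 3) Two indistinguishable inputs

Let $\sigma$ swap the first two symbols. For the pairs $(P_{\rm N},P_{\rm A})$ chosen below, set
$$Q\propto\sqrt{P_{\rm A}\cdot\sigma P_{\rm N}},\qquad R\propto\sqrt{P_{\rm N}\cdot\sigma P_{\rm N}} .$$
Then $\sigma R=R$. Since $D(\sigma Q\|P_{\rm N})=D(Q\|\sigma P_{\rm N})$ and $D(R\|P_{\rm N})=D(R\|\sigma P_{\rm N})$, identity (6) gives
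$$D(Q\|P_{\rm A})+D(\sigma Q\|P_{\rm N})=g(\angle(P_{\rm A},\sigma P_{\rm N})),\qquad D(R\|P_{\rm N})=\tfrac12g(\angle(P_{\rm N},\sigma P_{\rm N})).\tag{9}$$

Fix an even $n$ and the random seed. This fixes the graph of compared pairs. Take $i,j,\mathcal V$ from (8), and choose a set $\mathcal B_0$ of $t-1$ vertices outside $\mathcal V\cup\{i,j\}$. This is possible because $M-2d\ge M/2-2\ge t-1$. Consider the following two inputs.

| | $i$ | $j$ | $\mathcal V$ | $\mathcal B_0$ | all others |
|---|---|---|---|---|---|
| First input | $Q$ | $\sigma Q$ | $R$ | $P_{\rm A}$ | $P_{\rm N}$ |
| Second input | $\sigma Q$ | $Q$ | $R$ | $P_{\rm A}$ | $P_{\rm N}$ |

In both examples below, $R$ is a type for every even $n$. Round $Q$, $P_{\rm A}$ and $P_{\rm N}$ to types without enlarging their supports, and apply $\sigma$ after rounding $Q$. This changes $J$ by $o(1)$.

On an edge that meets $\{i,j\}$, the pair of types in the second input is the image under $\sigma$ of the pair in the first. On every other edge, the two pairs are equal. All comparisons therefore give the same answers on the two inputs. The test must err on the first input under $\mathrm H_{\mathcal B_0\cup\{i\}}$ or on the second under $\mathrm H_{\mathcal B_0\cup\{j\}}$. By (8), (9) and the converse principle, some misclassification exponent is at most
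$$g(\angle(P_{\rm A},\sigma P_{\rm N}))+(d-1)\,g(\angle(P_{\rm N},\sigma P_{\rm N})).\tag{10}$$
Only one pair of distributions was used, so the test may know it.

#### 4) Choice of distributions

Symbols that are not mentioned have probability zero.

*Binary example.* Let $\theta\le\pi/4$ and $0<\phi<\theta$. For $\alpha\in[0,\pi/2]$, write $P_\alpha=(\cos^2\alpha,\sin^2\alpha)$. Then $\angle(P_\alpha,P_\beta)=|\alpha-\beta|$ and $\sigma P_\alpha=P_{\pi/2-\alpha}$. Take
$$P_{\rm N}=P_{\pi/4-\phi/2},\qquad P_{\rm A}=P_{\pi/4-\phi/2+\theta}.$$
This pair has angle $\theta$, and $R=(1/2,1/2)$. Moreover, $\angle(P_{\rm N},\sigma P_{\rm N})=\phi$ and $\angle(P_{\rm A},\sigma P_{\rm N})=\theta-\phi$. With the minimizing $\phi$, (10) equals $F_{d-1}(\theta)$.

*Ternary example.* For any $\theta\le\pi/2$ and $0<\phi<\theta$, take
$$P_{\rm N}=(0,\sin^2\phi,\cos^2\phi),\qquad P_{\rm A}=(\sin^2\theta,0,\cos^2\theta).$$
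The cosine of their angle is $\cos\phi\cos\theta$, so the pair is $\theta$-separated. Here $R=(0,0,1)$, $\angle(P_{\rm A},\sigma P_{\rm N})=\theta-\phi$ and $g(\angle(P_{\rm N},\sigma P_{\rm N}))=2g(\phi)$. With the minimizing $\phi$, (10) equals $F_{2d-2}(\theta)$. This proves Theorem 1.

#### 5) Proof of (5)

Use the binary example with the $\phi$ that attains $F_{1/2}(\theta)$. If $f(Q,R)\le f(\sigma Q,R)$, the triple $(Q,R,\sigma Q)$ and (9) give $\eta(P_{\rm A},P_{\rm N})\le F_{1/2}(\theta)$. Otherwise, the triple $(\sigma Q,R,Q)$ gives the same bound for $\eta(\sigma P_{\rm A},\sigma P_{\rm N})$. ∎

### D. Implementation Without Exhaustive Search

We construct a list of at most $W^{d^2}$ cut vectors that contains every $\chi^{\mathcal B}$ with $\|y-\chi^{\mathcal B}\|_{d-1}<1$. By (7), the list also contains every $\chi^{\mathcal B}$ with $\|y-\chi^{\mathcal B}\|_d<1/2$. A cut vector of a connected graph determines its set up to complement, and each entry of the list is checked by one linear program.

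Fix such a $\mathcal B$ and a feasible $r$ for $y-\chi^{\mathcal B}$ with $\sum_ir_i<1$. For a zero-one labeling $z$ of the edges, call an edge *wrong* if $z$ and $\chi^{\mathcal B}$ differ on it. Start from the labeling with $z_{ij}=1$ exactly when $y_{ij}+y_{ji}>1$. A wrong edge satisfies $d(r_i+r_j)\ge1$. Summing over the wrong edges shows that there are fewer than $d^2$ of them.

Now let $z$ be any labeling with at least one and fewer than $d^2$ wrong edges. We find at most $W$ edges, one of which is wrong.

*If $z$ is not a cut vector,* some fundamental cycle of a breadth-first search tree has odd $z$-sum. This cycle has length at most $2\,\mathrm{diam}+1$. It contains a wrong edge, because cut vectors have even sums on cycles.

*If $z$ is a cut vector,* take the edges of the $5d^3$ arcs with the largest values of $|y-z|$, or all edges if there are fewer arcs. To see that one is wrong, let $\mathcal W$ be the set of endpoints of wrong edges, and let $w$ be the largest value of $|y-z|$ on their arcs. The wrong edges form a nonempty cut, on which $|y-\chi^{\mathcal B}|\ge1-w$. Lemma 2(b) gives $\sum_{i\in\mathcal W}r_i\ge1-w$, and so $\sum_{i\notin\mathcal W}r_i<w$.

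On arcs that avoid $\mathcal W$, we have $|y_{ij}-z_{ij}|\le r_i+(d-1)r_j$. These values sum to less than $d^2w$, so fewer than $d^2$ of them reach $w$. Fewer than $4d^3$ arcs meet $\mathcal W$. Hence the arc attaining $w$ is among those selected.

In either case, branch by flipping each selected edge in turn. The resulting tree of depth $d^2-1$ has at most $W^{d^2}$ nodes and contains $\chi^{\mathcal B}$. For fixed $d$, each node is processed in $O(M)$ operations. ∎

### E. Proof of Proposition 1

Write $F=F_m(\angle(P_{\rm N},P_{\rm A}))$ and assume $J<F$. Let $a$ be an outlier and $a'$ a nominal index. Let $\mathcal A\subseteq\mathcal N(a)$ and $\mathcal A'\subseteq\mathcal N(a')$ be disjoint sets of $m$ nominal indices that avoid $a'$. Lemma 1 gives
$$\frac1m\sum_{j\in\mathcal A}f_m(\hat T_a,\hat T_j)\ \ge\ F-c_a-\sum_{j\in\mathcal A}c_j\ >\ c_{a'}+\sum_{j\in\mathcal A'}c_j\ \ge\ \frac1m\sum_{j\in\mathcal A'}f_m(\hat T_{a'},\hat T_j).\tag{11}$$

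*The case $t=1$.* Any two vertices have disjoint sets of $d-1$ neighbors that avoid both, as in Appendix B. Let the vertex with the larger average score over its set win their duel. By (11), the outlier wins every duel it enters. A knockout tournament with $M-1$ duels finds it.

*The case $t\ge2$.* For each $i$, delete the $t$ largest and $t$ smallest of the scores $f_m(\hat T_i,\hat T_j)$, $j\in\mathcal N(i)$. Let $S_i$ be the mean of the remaining $m$ scores, and output the indices of the $t$ largest $S_i$.

For $a,a'$ as above, consider the disjoint sets $\mathcal N(a)\setminus(\mathcal B\cup\{a'\})$ and $\mathcal N(a')\setminus(\mathcal B\cup\mathcal N(a))$. The first omits at most $t$ neighbors of $a$. The second omits at most $t$ neighbors of $a'$, because $a$ and $a'$ have no common neighbor if they are adjacent and at most one otherwise. Hence $S_a$ is at least the mean of the $m$ smallest scores over the first set, and $S_{a'}$ is at most the mean of the $m$ largest scores over the second. By (11), $S_a>S_{a'}$. ∎

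### F. Proofs of Theorems 2 and 4

#### 1) Parameters

Choose $m$ with $F:=F_m(\theta)>E$, and put $\delta=(F-E)/2$. Choose $\epsilon\in(0,\pi/2)$ so small that the following hold for all distributions.

(i) If $\angle(Q,Q')\le3\epsilon$, then $|f_m(P,Q)-f_m(P,Q')|\le\delta$.

(ii) If $\angle(Q,Q')\le2\epsilon$ and $\angle(P,P')\ge\theta$, then $D(Q\|P)+D(Q'\|P')\ge E$.

Property (i) follows from uniform continuity. If (ii) failed for every $\epsilon$, compactness and lower semicontinuity of $D$ would give $D(Q\|P)+D(Q\|P')\le E<g(\theta)$ for some $Q$ and some $\theta$-separated pair, contradicting (6).

Put $u=\lceil E/g(\epsilon)\rceil$ and $K=8u^2$. Step 1 uses at most $K$ comparisons. Steps 2 and 3 use at most $M-b+\min\{b,(T+u)(2T+1)\}$. Since $(T+u)(2T+1)\le KT^2$, the total is at most $q_K(T)$.

#### 2) The first round

Assume $J<E$. Call $i$ *typical* if $\angle(\hat T_i,P_i)\le\epsilon$. An atypical index has $c_i>g(\epsilon)$, so fewer than $u$ indices are atypical.

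At least $2u$ indices in $[4u]$ share a generating distribution, and more than $u$ of them are typical. The minimum in step 1 is therefore at most $2\epsilon$. Thus at least $u$ indices have types within $2\epsilon$ of $\hat T_p$, and one of them is typical. Let $P^*$ be its generating distribution, so that $\angle(\hat T_p,P^*)\le3\epsilon$. By (i) and Lemma 1 with $Q'=P'=P^*$,
$$s_i\le c_i+\delta\ \text{ if }P_i=P^*,\qquad s_i\ge F-c_i-\delta\ \text{ if }P_i\ne P^*.\tag{12}$$

We next show that $\mathcal B\subseteq\mathcal U$. Suppose that a block containing an outlier is discarded. The $T+u$ retained blocks contain fewer than $T$ outliers and fewer than $u$ atypical indices. One of them therefore consists of typical nominal indices and has width at most $2\epsilon$. So the discarded block also has width at most $2\epsilon$. Since it has more than $T$ members, one of its compared pairs joins an outlier to a nominal index. Property (ii) gives $J\ge E$, a contradiction.

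If screening is used, then $|\mathcal U|\ge2T+2$. Otherwise $\mathcal U=[M]$. Thus $|\mathcal U|>2T$ in all cases, and $|\mathcal U|\ge2t+2$ in the setting of Theorem 2.

#### 3) The decision

*Theorem 2(a).* We have $J<E=F-2\delta$. By (12), $s_k>s_i$ whenever $P_k\ne P^*=P_i$. So $\mathcal B$ carries the $t$ largest scores if $P^*=P_{\rm N}$, and the $t$ smallest if $P^*=P_{\rm A}$. In both cases, the scores of ranks $t+1$ and $t+2$ belong to nominal indices. Their sum is at most $J+2\delta<F$ in the first case and at least $2F-J-2\delta>F$ in the second. Step 4 therefore outputs $\mathcal B$.

*Theorem 4(a).* If $J<E/2=F/2-\delta$, then (12) shows that $s_i>F/2$ exactly when $P_i\ne P^*$. The two parts are $\mathcal B$ and $\mathcal U\setminus\mathcal B$, and $\mathcal B$ is the smaller one. This includes the case $\mathcal B=\emptyset$.

#### 4) Converses

Fix a $\theta$-separated pair, the length $n$ and the random seed. Round $P_{\rm N}$ and $P_{\rm A}$ to types $\tilde P_{\rm N}$ and $\tilde P_{\rm A}$ without enlarging their supports. Let $I(\mathcal B)$ be the input with type $\tilde P_{\rm A}$ on $\mathcal B$ and $\tilde P_{\rm N}$ elsewhere. Under $\mathrm H_{\mathcal B}$, this input has $J=o(1)$.

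Run the test on some input $I(\mathcal B_0)$. If it makes at most $q$ comparisons, the graph of compared pairs has at least $M-q$ components. Let $\mathcal A$ be a union of components that avoid $\mathcal B_0$. Equal types have all scores equal to zero, so the test receives the same answers on $I(\mathcal B_0\cup\mathcal A)$ as on $I(\mathcal B_0)$.

*Theorem 4(b).* Take $\mathcal B_0=\emptyset$. There are more than $\lfloor M/(T+1)\rfloor$ components, so some component $\mathcal A$ has at most $T$ vertices. The test raises a false alarm on $I(\emptyset)$ or falsely rejects on $I(\mathcal A)$.

*Theorem 2(b).* Let $L=\operatorname{lcm}(1,\dots,a)$ and take $|\mathcal B_0|=t-L$. There are more than $M/(a+1)+(a+1)t$ components. At most $M/(a+1)$ have more than $a$ vertices, and at most $t$ meet $\mathcal B_0$. More than $aL$ components remain, so some size $s\le a$ occurs among them more than $L$ times. Choose two different unions $\mathcal A,\mathcal A'$ of $L/s$ such components. Both $\mathcal B_0\cup\mathcal A$ and $\mathcal B_0\cup\mathcal A'$ lie in $\mathcal S(t)$, and the test errs on at least one of the corresponding inputs.

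In both cases, the converse principle gives an exponent of zero. ∎

### G. Proof of Theorem 3

(a) Write $F=F_d(\theta)$. A false alarm requires $\|y\|_d>\lambda/F$, so $J>\lambda$ by (4) with $\chi^\emptyset=0$.

A false reject requires $\|y\|_d\le\lambda/F$. Lemma 2(b) then gives $\|y-\chi^{\mathcal B}\|_d\ge1-\lambda/F$, so $J\ge F-\lambda$.

Finally, suppose $J<F/2$, so that $\|y-\chi^{\mathcal B}\|_d<1/2$. Every other $\mathcal C\in\mathcal S$ has $1\le|\mathcal B\triangle\mathcal C|\le M-1$, and hence $\|y-\chi^{\mathcal C}\|_d>1/2$. No misclassification occurs.

(b) Use the binary example of Appendix C with the $\phi$ that attains $F_d(\theta)$. Define
$$\lambda^*:=D(\sigma Q\|P_{\rm N})+\tfrac d2g(\phi).$$
By (9), $F-\lambda^*=D(Q\|P_{\rm A})+\frac d2g(\phi)$. Both numbers are positive.

Fix an even $n$ and the random seed. The graph of compared pairs has a vertex $i$ of degree at most $d$. Give its neighbors the type $R$, give $i$ the type $Q$ or $\sigma Q$, and give all other vertices the type $P_{\rm N}$, rounding as in Appendix C. The two inputs produce the same answers.

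If the common output is nonempty, the input with $\sigma Q$ is a false alarm with $J\le\lambda^*+o(1)$. If it is empty, the input with $Q$ is a false reject under $\mathrm H_{\{i\}}$ with $J\le F-\lambda^*+o(1)$. The converse principle gives the stated alternative.

It remains to find the limit of $\lambda^*/F$. Two Bernoulli distributions with natural parameters $s,s'$ have divergence $\frac12\psi''(\xi)(s-s')^2$, where $\psi(s)=\log(1+e^s)$ and $\xi$ lies between $s$ and $s'$. The natural parameter of $Q$ is the midpoint of those of $P_{\rm A}$ and $\sigma P_{\rm N}$, and all three tend to zero as $\theta\to0$. Hence $D(Q\|P_{\rm A})/D(Q\|\sigma P_{\rm N})\to1$, and so $\lambda^*/F\to1/2$.

The final statement of the theorem follows from part (a) with $\lambda=F/2$, part (b) and (1). ∎

## References

[1] J. Diao, J. Wang and L. Zhou, "Exponentially consistent low complexity tests for outlier hypothesis testing," arXiv:2505.00558. Numbering follows the version that includes sequential tests.

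[2] Y. Li, S. Nitinawarat and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] L. Zhou, Y. Wei and A. Hero, "Second-order asymptotically optimal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[4] J. Diao and L. Zhou, "Sequential outlier hypothesis testing under universality constraints," arXiv:2404.14221.

[5] Y. Bu, S. Zou and V. V. Veeravalli, "Linear-complexity exponentially-consistent tests for universal outlying sequence detection," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[6] L. Zhu and L. Zhou, "Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences," arXiv:2601.19248.

[7] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455.

[8] B. C. Geiger, T. Koch, J. Mihaljević and M. Toller, "Universal outlier hypothesis testing via mean- and median-based tests," arXiv:2601.00712.

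[9] G. Kumar, Y. Pote and J. Scarlett, "A distribution testing approach to clustering distributions," arXiv:2512.08376.

[10] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[11] E. Abbe, A. S. Bandeira, A. Bracher and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, 2014.

[12] M. E. Saks and M. Werman, "On computing majority by comparisons," *Combinatorica*, vol. 11, pp. 383–387, 1991.

[13] F. Chung, R. Graham, J. Mao and A. Yao, "Finding favorites," ECCC Report TR03-078, 2003.

[14] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

[15] B. Bollobás, *Random Graphs*, 2nd ed. Cambridge University Press, 2001, Chapters 2, 7 and 10.

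[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
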